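# The Optimal Convergence Rate of Local Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Bayesian optimization gives up the global minimum in exchange for a sample complexity that scales mildly with the dimension. Wu, Kim, Garnett and Gardner (2023) showed that $n$ noisy queries of a Gaussian process sample path in $d$ dimensions reduce the squared gradient norm to $\tilde O(\sigma d^{4/3}n^{-1/3})$. We determine the optimal rate. For the RBF kernel, we give a local algorithm that attains $O(\sigma^2d^2n^{-1}\log n)$ once $n$ exceeds a polynomial in $d$. For the Matérn-5/2 kernel, it attains $O(\sigma^{6/5}d^{8/5}n^{-3/5})$ once $n\ge d^{O(\log\log d)}$. No convexity, gradient dominance or conditioning is assumed. Lower bounds for arbitrary algorithms match these rates up to a factor $\log(2d)$ and a constant factor, respectively.

## 1 Introduction

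Bayesian optimization (BO) minimizes an expensive function by maintaining a probabilistic model of it. Guarantees for global BO deteriorate exponentially with the dimension, which has motivated methods that seek only a local solution [7, 11]. Wu et al. [17] gave the first convergence rates for one such method, GIBO. Their main result treats noisy observations of a Gaussian process (GP) sample path with the RBF or Matérn-5/2 kernel, and bounds the smallest squared gradient norm among the iterates by $O(\sigma d^{4/3}n^{-1/3}\log^2n)$.

That analysis and its successors divide the budget among a number of descent steps that grows polynomially with the target accuracy. Near a well-conditioned minimum, far fewer steps would suffice. A high-dimensional sample path, however, has exponentially many critical points, so a union bound over them guarantees only exponentially small curvature. This leaves two questions.

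**Q1.** How small can any algorithm make the gradient with $n$ noisy queries?

**Q2.** Can a local algorithm reach this limit without an initial cost exponential in $d$?

We answer both. The table lists bounds on the squared gradient norm. Its first two rows show only the power of $n$.

| | RBF | Matérn-5/2 |
|---|---|---|
| Wu et al. [17] | $n^{-1/3}$ | $n^{-1/3}$ |
| Theorem 2 of [17] with the error bounds of [16] | $n^{-1/2}$ | $n^{-3/8}$ |
| Upper bound (Theorem 3) | $\sigma^2d^2n^{-1}\log n$ | $\sigma^{6/5}d^{8/5}n^{-3/5}$ |
| Lower bound (Theorem 1) | $\sigma^2d^2n^{-1}\log n/\log(2d)$ | $\sigma^{6/5}d^{8/5}n^{-3/5}$ |

Our contributions are the following.

1. We prove lower bounds on the gradient norm for all adaptive algorithms.
2. We show that a local search reaches a well-conditioned minimum with $d^{O(1)}$ noisy queries for the RBF kernel, and with $d^{O(\log\log d)}$ for the Matérn kernel.
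3. We deduce matching upper bounds for the returned point. Their leading constants are independent of the dimension and of the conditioning of the minimum.
4. Without noise, we improve the rate $O(d/n)$ of [17] to $O(2^{-n/d})$, after the same initial cost.

These are query bounds for a new algorithm, which uses the GIBO acquisition function in its second stage. The exponents in the initial cost are very large, and we do not bound running time.

## 2 Background and Related Work

**Gaussian processes.** Throughout, $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$, and a query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. With $r=\|x-y\|$, the kernel is

$$k(x,y)=e^{-r^2/2}\quad\text{(RBF)}\qquad\text{or}\qquad k(x,y)=\big(1+\sqrt5r+\tfrac53r^2\big)e^{-\sqrt5r}\quad\text{(Matérn)}.$$

Working on $\mathbb R^d$ takes the place of the assumption in [17] that the iterates avoid the boundary.

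**Gaussian process derivatives.** Given data $\mathcal D$, possibly collected adaptively, $\nabla f(x)$ is Gaussian with mean $\nabla\mu_{\mathcal D}(x)$ and a covariance $\Sigma_{\mathcal D}(x)$ that depends only on the query locations. GIBO [11] selects a batch $Z$ by minimizing $\alpha_{\rm trace}(x,Z)=\operatorname{tr}\Sigma_{\mathcal D\cup Z}(x)$.

**Existing bounds for local BO.** Fan et al. [8] prove the rate $\tilde O(n^{-1/3})$ for a variant that minimizes an upper confidence bound. Tang et al. [15] use Newton steps in local BO.

The closest work is by von Rohr, Vernade and Fiedler [16], who study a fixed objective in a reproducing kernel Hilbert space (RKHS). They show that a batch of size $b$ reduces the gradient variance to $\tilde O(\sigma^2d^2/b)$ for the RBF kernel, where the power of $b$ is optimal, and to $O(\sigma^{6/5}d^{8/5}b^{-3/5})$ for the Matérn kernel. For the RBF kernel they obtain stationarity at rate $\tilde O(n^{-1/2})$. They reach $\tilde O(1/n)$ under an additional gradient dominance assumption, with a bound that depends on the dominance constant and contains a factor $(\log n)^{d+1}$.

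**Conditioning of random problems.** Cortild and Cartis [5] show that random perturbations improve the complexity of descent methods, with constants that depend on the dimension. Our conditioning argument is in the spirit of the isolation lemma [12], applied to a whole search path. We handle adaptivity by a max-information bound as in [6]. Other borrowed tools are credited where they appear.

## 3 How Small Can the Gradient Be?

The letters $c,C$ denote positive absolute constants. For $\sigma>0$, let $n_1=(8d(\sigma^2+\sigma^{-2}))^4$ and

$$\mathcal R(n)=\begin{cases}\sigma^2d^2n^{-1}\log n&\text{(RBF)},\\ d\,(\sigma^2d/n)^{3/5}&\text{(Matérn)}.\end{cases}$$

Put $\underline{\mathcal R}=\mathcal R/\log(2d)$ for the RBF kernel and $\underline{\mathcal R}=\mathcal R$ for the Matérn kernel.

**Theorem 1.** *Let $\sigma>0$ and $n\ge n_1$. The output $\hat x$ of any randomized adaptive algorithm making at most $n$ queries satisfies*

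$$\Pr\big(\|\nabla f(\hat x)\|^2\le c\,\theta\,\underline{\mathcal R}(n)\big)\le\theta^{d/2}\qquad\text{for all }0<\theta\le1 .$$

The reason is that $n$ observations leave this much uncertainty about the gradient at every point. The proof is in Appendix B. To match the bound, an algorithm must locate a stationary point for the price of a constant number of gradient estimates.

## 4 A Local Bayesian Optimization Algorithm

The algorithm has two stages. The first grows a search region around a sequence of *anchors*, each an approximate minimizer over the current region. The second refines one anchor by preconditioned GIBO steps.

**Parameters.** Fix $0<\delta\le1/2$ and a sufficiently large absolute constant $C_0$. Let $P$ be the least even integer with $P\ge(d/\delta)^{C_0}$, and let $J$ be the least positive integer with $2^{2^J}\ge d$. Set

- $\ell_*=a_*=1$ and $N=P$ for the RBF kernel;
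- $\ell_*=P^{-120J}$, $a_*=\ell_*^{5/2}/P$ and $N=\ell_*^{-3}$ for the Matérn kernel.

The search works with $F(x)=f(\ell_*x)/a_*$ and

$$T=N^{110},\qquad\eta=T^{-500},\qquad p=\lceil\log_2(T/\eta)\rceil,\qquad R=\sqrt{40p}.$$

**Search regions.** Let $\kappa(x,y)=e^{-\|x-y\|^2/10}$. Given anchors $x_1,\dots,x_t$, let $s_t^2(x)$ be the posterior variance of an auxiliary GP with kernel $\kappa$, observed at the anchors with noise variance $\eta$. Computing it requires no queries. With $B(x,r)$ the closed ball, define

$$S_t=\{s_t^2\le1/N\}+B(0,2/N)\quad\text{(RBF)},\qquad S_t=\bigcup_{i\le t}B(x_i,R)\quad\text{(Matérn)}.$$

**Algorithm 1.**

1. Set $x_1=0$. For $t=1,\dots,T$, build a model $\hat F_t$ of $F$ on $S_t$ (Appendix D), and draw $x_{t+1}\in S_t$ with density proportional to $e^{-\hat F_t/\eta}$.
2. Estimate $\nabla F$ and $\nabla^2F$ to accuracy $T^{-200}$ at every anchor. Choose an anchor $z_0$ whose estimates satisfy $\hat H\succeq(\lambda/2)I$ and $\|\hat g\|\le2(\lambda/N)^4$ for some $\lambda\in[T^{-30},1]$.
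3. For $j=1,\dots,K$, query a batch $Z$ of size $b_j$ that approximately minimizes $\alpha_{\rm trace}(\ell_*z_{j-1},Z)$. Update $\mathcal D$ and set
$$z_j=z_{j-1}-(\ell_*/a_*)\,\hat H^{-1}\nabla\mu_{\mathcal D}(\ell_*z_{j-1}).$$
4. Return $\hat x=\ell_*z_K$.

If steps 1 and 2 would need more than $n/2$ queries, or no anchor passes the test, the algorithm returns $0$. Appendix E specifies the accuracy required in step 3.

## 5 Convergence Results

Both settings below rest on the same analysis of the first stage.

**Definition 1 (Warm start).** A point $z$ is a *warm start* if $\nabla^2F(z)\succeq\lambda I$ and $\|\nabla F(z)\|\le(\lambda/N)^4$ for some $\lambda\in[T^{-30},1]$.

**Definition 2 (Ideal chain).** The *ideal chain* is the anchor sequence generated by step 1 with $\hat F_t=F$.

**Proposition 1.** *With probability at least $1-C/P$, the ideal chain contains a warm start.*

Adding a nonnegative function that vanishes at the anchors can only make a given path more likely. The search regions are chosen so that such a function can add curvature at the newest anchor. The smallest Hessian eigenvalue there is consequently unlikely to be near zero, even though the anchor was selected adaptively.

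**Proposition 2.** *With $(1+\sigma^2)T^C$ queries, the models can be built so that, under a suitable coupling, the anchors equal those of the ideal chain with probability at least $1-CJ/P$.*

### 5.1 Convergence in the Noiseless Setting

Write $D_*=(d/\delta)^C$ for the RBF kernel and $D_*=(d/\delta)^{C\log\log(d+15)}$ for the Matérn kernel, with $C$ sufficiently large.

**Theorem 2.** *Let $\sigma=0$ and $n\ge D_*$. Take $b_j=2d$ and $K=\lfloor n/(4d)\rfloor$. Algorithm 1 makes at most $n$ queries and, with probability at least $1-\delta$,*

$$\nabla^2f(\hat x)\succ0\qquad\text{and}\qquad\|\nabla f(\hat x)\|^2\le64\cdot2^{-n/d}.$$

### 5.2 Convergence in the Noisy Setting

Following [17], define the *error function* $E_{d,k,\sigma}(b)=\inf_{|Z|=b}\operatorname{tr}\Sigma_Z(0)$.

**Lemma 1.** *For $\sigma>0$ and $b\ge n_1$, we have $E_{d,k,\sigma}(b)\le C\mathcal R(b)$.*

The Matérn case is Proposition 1 of [16]. In the RBF case the logarithmic factor is smaller than in [16], whose designs are confined to a fixed ball. Our main result says that the whole optimization can be done at this rate.

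**Theorem 3.** *Let $\sigma>0$ and $n\ge(\sigma+\sigma^{-1})^CD_*$. Take $b_j=2^j\lceil\sqrt n\rceil$, and let $K$ be maximal with $\sum_{j\le K}b_j\le n/2$. Algorithm 1 makes at most $n$ queries. With probability at least $1-\delta$, we have $\nabla^2f(\hat x)\succ0$ and*

$$\|\nabla f(\hat x)\|^2\le C\log(1/\delta)\cdot\begin{cases}\sigma^2d^2n^{-1}\log n&\text{(RBF)},\\ \sigma^{6/5}d^{8/5}n^{-3/5}&\text{(Matérn)}.\end{cases}$$

By Theorem 1, at fixed confidence the Matérn rate is optimal in $n$, $d$ and $\sigma$. The RBF rate is optimal up to a factor $\log(2d)$. In particular, its factor $\log n$ cannot be removed.

## 6 Discussion and Open Questions

Beyond the stated thresholds, finding a stationary point of a sample path costs about as much as estimating one gradient. Below them, the earlier guarantees remain the relevant ones.

Several questions are open. Our Matérn threshold is slightly superpolynomial, and we have not removed the factor $\log\log d$ from its exponent. The first stage samples from Gibbs distributions at very low temperature, so it is not a practical method. It would be valuable to know whether unmodified GIBO reaches a well-conditioned minimum after polynomially many queries. We have also not treated solutions on the boundary of a constraint set.

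## A Technical Lemmas

In the appendices, the constants $c,C$ do not depend on $C_0$. Since $\log T=O(J\log P)$, taking $C_0$ large makes any fixed polynomial in $d$, $1/\delta$ and $\log T$ smaller than $P^{1/100}$. We use this without comment.

Write $k_\ell(x,y)=e^{-\|x-y\|^2/(2\ell^2)}$, so that $\kappa=k_{\sqrt5}$ and $\kappa^5=k_1$. We use these standard facts about reproducing kernels (see [3]).

- For symmetric tensors $A_j$ and any center $z$,
$$\Big\|k_\ell(\cdot,z)\sum_j\langle A_j,(\cdot-z)^{\otimes j}\rangle\Big\|_{k_\ell}^2=\sum_jj!\,\ell^{2j}\|A_j\|_{\rm F}^2.\tag{1}$$
- Multiplication is a contraction from $\mathcal H_k\otimes\mathcal H_{k'}$ to $\mathcal H_{kk'}$.
- If $k\succeq k'$, meaning that $k-k'$ is positive semidefinite, then $\|g\|_k\le\|g\|_{k'}$.
- For a mixture $k=\mathbb Ek_L$, we have $\|\mathbb Eg_L\|_k^2\le\mathbb E\|g_L\|_{k_L}^2$.
- After observations at points $z_i$ with noise variance $\sigma^2$, the RKHS of the posterior kernel has squared norm
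$$\|g\|_k^2+\sigma^{-2}\sum_ig(z_i)^2.\tag{2}$$

**Lemma 2.** *The Matérn kernel equals $\mathbb Ek_L$, where $L>0$ has density proportional to $l^4e^{-5l^2/2}$. For $0<\ell\le1$, it satisfies $k\succeq\ell^5P^{-2}k_\ell$.*

*Proof.* The first claim is the usual gamma mixture representation. If $(1-\frac1{2d})\ell\le l\le\ell$, the spectral density of $k_l$ is at least $(l/\ell)^d\ge1/2$ times that of $k_\ell$. This range of $L$ has probability at least $c\ell^5/d$. ∎

For both kernels, the covariance of $F$ therefore dominates $\kappa^5$.

**Lemma 3.** *There is an event $\mathcal E$, determined by $f$ and of probability at least $1-1/P$, on which the following hold throughout $B(0,T^3)$:*

$$|f|,\ \|\nabla f\|,\ \|\nabla^2f\|\le P,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\sqrt{Ph\log(e/h)}\quad\text{if }\|x-y\|\le h\le1.$$

*Proof.* Every partial derivative of order at most two has variance at most $C$ and mean square increments at most $C\|x-y\|$. For Matérn second derivatives, this follows by integrating the bound $CL^{-4}\min(1,\|x-y\|^2/L^2)$ over $L$.

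Apply Dudley's entropy bound and the Borell–TIS inequality [1] to each derivative. Its supremum is at most $C\sqrt{d\log T}$, except with probability $1/(d^2T)$. For each dyadic $h$, its increments over distance $h$ are at most $C\sqrt{hd\log(T/h)}$, except with probability $h/(d^2T)$. Take a union bound, and bound each norm by $d$ times the largest entry. ∎

On $\mathcal E$, the modulus of continuity of $\nabla^2f$ is at most $P\sqrt h$ for $T^{-500}\le h\le1$. Moreover, on $\mathcal B=B(0,T^2)$,

$$|F|,\ \|\nabla F\|,\ \|\nabla^2F\|\le N,\qquad\|\nabla^2F(x)-\nabla^2F(y)\|\le N\|x-y\|^{1/3}\quad\text{if }\|x-y\|\le1.\tag{3}$$

We also record a crude estimator. On $\mathcal E$, the value, gradient and Hessian of $f$ at a point of $\mathcal B$ can be estimated to accuracy $T^{-600}$ with $(1+\sigma^2)T^C$ queries, with failure probability $e^{-T}$. It suffices to use finite differences with step $T^{-1803}$ and to average repeated observations.

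The next lemma is an overcrowding estimate of the kind studied in [2, 13]. We include a proof of the form we need. A GOE matrix is a symmetric matrix $G$ with density proportional to $e^{-\operatorname{tr}G^2/4}$.

**Lemma 4.** *Let $A$ be a fixed symmetric $d\times d$ matrix and let $m\ge2$. The probability that some interval of length $\epsilon$ contains at least $m$ eigenvalues of $A+G$ is at most $d^m(2ed\epsilon)^{\binom m2}$.*

*Proof.* Assume $m\le d$ and order the eigenvalues at random. Condition on the eigenvectors and on $\lambda_{m+1},\dots,\lambda_d$. By Weyl's integration formula, $(\lambda_1,\dots,\lambda_m)$ has density proportional to $\Delta\prod_i|\varphi_i(\lambda_i)|$. Here $\Delta=\prod_{i<j\le m}|\lambda_i-\lambda_j|$, and $\varphi_i(\lambda)$ is $e^{-(\lambda-\alpha_i)^2/4}$ times a polynomial of degree less than $d$, for some $\alpha_i$.

Each $\varphi_i$ lies in the span of $d$ orthonormal shifted Hermite functions, which are bounded by $1$ by Cramér's inequality. Hence

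$$\|\varphi_i\|_\infty^2\le d\|\varphi_i\|_2^2\le d\|\varphi_i\|_\infty\|\varphi_i\|_1 .$$

So the probability densities $|\varphi_i|/\|\varphi_i\|_1$ are at most $d$. Under their product, $\mathbb E\log|\lambda_i-\lambda_j|\ge-\log(2ed)$, and Jensen's inequality gives $\mathbb E\Delta\ge(2ed)^{-\binom m2}$. On the other hand, $\Delta\le\epsilon^{\binom m2}$ when the $m$ eigenvalues lie in an interval of length $\epsilon$. Divide, and sum over the choices of $m$ indices. ∎

Put $F_t^*=\min_{S_t}F$ and $\zeta=4N\eta$.

**Lemma 5.** *The sets $S_t$ are increasing, contain $B(x_i,2/N)$ for $i\le t$, and satisfy*

$$\{s_t^2\le1/N\}\subset S_t\subset\bigcup_{i\le t}B(x_i,R)\subset\mathcal B .$$

*For the RBF kernel, $s_t^2\le2/N$ on $S_t$. On $\mathcal E$, each transition of the ideal chain has density at most $e^{3N}/\operatorname{vol}\mathcal B$ and gives mass at most $e^{-N}$ to $\{F>F_t^*+\zeta\}$.*

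*Proof.* By (2),

$$s_t^2(x)=\sup\Big\{w(x)^2:\ \|w\|_\kappa^2+\eta^{-1}\sum_{i\le t}w(x_i)^2\le1\Big\}.\tag{4}$$

Thus $s_t$ decreases in $t$, is $1$-Lipschitz, and satisfies $s_t^2(x_i)\le\eta$. If $x$ is farther than $R$ from all anchors, a multiple of $\kappa(\cdot,x)$ shows that $s_t^2(x)\ge1/2$. These facts give the geometric claims.

Since $S_t$ is a union of balls of radius at least $2/N$, its minimizer belongs to a ball of radius $\eta$ inside $S_t$. On that ball $F\le F_t^*+2N\eta$. The transition density at $x$ is therefore at most

$$e^{2N-(F(x)-F_t^*)/\eta}/\operatorname{vol}B(0,\eta).$$

Both remaining claims follow because $(T^2/\eta)^d\le e^N$. ∎

## B Bounds on the Error Function

### B.1 Proof of Lemma 1

The posterior variance is at most the mean square error of any linear estimator. We estimate each partial derivative from at most $3m$ queries on its axis, where $m=\lfloor b/(3d)\rfloor$.

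*Matérn kernel.* The one-dimensional spectral density is at most $C(1+\omega^2)^{-3}$. A central difference with step $h$, repeated $m$ times, has mean square error at most

$$C\int\min(h^4\omega^6,\omega^2)(1+\omega^2)^{-3}\,d\omega+\frac{\sigma^2}{mh^2}\le Ch^3+\frac{\sigma^2}{mh^2}.$$

Take $h^5=\sigma^2/m$ and sum over the axes.

*RBF kernel.* The interpolation formula of Riesz and Boas [4] states that, for $|\omega|\le\Omega$,

$$i\omega=\sum_{j\in\mathbb Z}c_je^{i\omega t_j},\qquad t_j=\frac{\pi(j+\frac12)}\Omega,\qquad c_j=\frac{(-1)^j\Omega}{\pi^2(j+\frac12)^2},\qquad\sum_j|c_j|=\Omega .$$

Keep the terms $-m\le j<m$, and average $\lceil m|c_j|/\Omega\rceil$ observations at $t_j$. The noise contributes at most $\sigma^2\Omega^2/m$. The spectral measure is $\mathcal N(0,1)$, so the approximation error contributes at most

$$C\Omega^2/m^2+4\,\mathbb E[\omega^2;|\omega|>\Omega].$$

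Take $\Omega^2=8\log m$. Since $m\ge\sigma^{-2}$, the total is at most $C\sigma^2m^{-1}\log m$ per axis. ∎

### B.2 Proof of Theorem 1

Suppose that $\nabla g_j(0)$ is the $j$-th unit vector for $j=1,\dots,d$, and put

$$\mathcal I=\sum_j\|g_j\|_k^2+\frac n{\sigma^2}\sup_x\sum_jg_j(x)^2 .$$

Condition on the data and on the algorithm's randomness, and let $\Sigma=\Sigma_{\mathcal D}(\hat x)$. The least value of (2) among functions with $\nabla g(\hat x)=v$ is $v^\top\Sigma^{-1}v$. Translating the $g_j$ to $\hat x$ gives $\operatorname{tr}\Sigma^{-1}\le\mathcal I$.

By the AM–GM inequality, the conditional density of $\nabla f(\hat x)$ is at most $(\mathcal I/(2\pi d))^{d/2}$. A ball of radius $\sqrt\epsilon$ has volume at most $(2\pi e\epsilon/d)^{d/2}$. Hence

$$\Pr(\|\nabla f(\hat x)\|^2\le\epsilon)\le(e\epsilon\,\mathcal I/d^2)^{d/2}.$$

It remains to choose the $g_j$ so that $\mathcal I\le Cd^2/\underline{\mathcal R}(n)$. Below, $x^{(j)}$ is the $j$-th coordinate of $x$.

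*Matérn kernel.* Let $h=(\sigma^2d/n)^{1/5}\le1$ and $g_j(x)=x^{(j)}\,\mathbb E[k_L(x,0)\mid L\le h]$. By (1) and the mixture inequality, $\|g_j\|_k^2\le h^2/\Pr(L\le h)\le Ch^{-3}$. Also $\sum_jg_j(x)^2\le\|x\|^2e^{-\|x\|^2/h^2}\le h^2$. Thus $\mathcal I\le Cdh^{-3}$, as required.

*RBF kernel.* Let $m=\lfloor\log n/(2\log(2d))\rfloor\ge1$ and $\Omega^2=m/2$. With $r=\|x\|$, put

$$g_j(x)=x^{(j)}e^{-r^2/2}\sum_{i=0}^m\frac{(-1)^i(\Omega r)^{2i}}{(2i+1)!}.$$

The symmetric tensor representing $x^{(j)}r^{2i}$ has squared Frobenius norm at most $d^i$. So (1) gives $\|g_j\|_k^2\le d^me^{\Omega^2}\le(2d)^m\le\sqrt n$. With $M=2m+3$, Taylor's theorem for the sine gives

$$\Omega\Big(\sum_jg_j(x)^2\Big)^{1/2}\le1+\frac{(\Omega r)^Me^{-r^2/2}}{M!}\le1+(e\Omega^2/M)^{M/2}\le2 .$$

Therefore $\mathcal I\le d\sqrt n+8n/(m\sigma^2)\le Cn/(m\sigma^2)$, using $n\ge n_1$. ∎

## C Finding a Warm Start

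This appendix proves Proposition 1. All anchors belong to the ideal chain. Let $x_0$ be a fixed unit vector, and set $S_0=S_{-1}=\emptyset$ and $s_0=s_{-1}\equiv1$. Write $Y_t=\lambda_{\min}(\nabla^2F(x_t))$, and let $\mathcal H$ be the RKHS of the covariance of $F$.

### C.1 Perturbations that preserve the path

**Lemma 6.** *Given distinct anchors, there are functions $u_t\in\mathcal H$ for $1\le t\le T+1$, with $u_t$ depending only on $x_1,\dots,x_t$, such that:*

1. *$u_t\ge0$, $\|u_t\|_{\mathcal H}\le1$ and $\sum_{i=1}^tu_t(x_i)\le\eta$.*
2. *$\nabla^2u_t(x_t)=c_tI$ with $c_t\ge0$. If $x_t\notin S_{t-2}$, then $c_t\ge N^{-2}\min(1,\|x_t-x_{t-1}\|^2)$.*
3. *The Gram matrix of the $u_t$ with $t$ even has operator norm at most $1$.*

*Proof.* In $\mathcal H_\kappa\oplus\mathbb R^{T+1}$, let $\chi_i=(\kappa(\cdot,x_i),\sqrt\eta\,\mathbf e_i)$. Let $\tilde w_t$ be the normalized component of $\chi_t$ orthogonal to $\chi_1,\dots,\chi_{t-2}$, and let $w_t$ be its $\mathcal H_\kappa$ part. For $i\le t-2$, orthogonality says that the $i$-th Euclidean coordinate of $\tilde w_t$ is $-w_t(x_i)/\sqrt\eta$. Moreover, $s_{t-2}(x)$ is the distance from $(\kappa(\cdot,x),0)$ to the span of $\chi_1,\dots,\chi_{t-2}$. It follows that

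$$\sum_{i=1}^{t-2}w_t(x_i)^2\le\eta,\qquad w_t(x_t)^2=\frac{s_{t-2}^4(x_t)}{s_{t-2}^2(x_t)+\eta}.$$

The last quantity is at least $1/(2N)$ if $x_t\notin S_{t-2}$.

Let $\psi_t$ be the normalization in $\mathcal H_\kappa$ of $\kappa(\cdot,x_t)-\kappa(x_t,x_{t-1})\kappa(\cdot,x_{t-1})$. It vanishes at $x_{t-1}$, and

$$\psi_t(x_t)^2=1-\kappa(x_t,x_{t-1})^2\ge\tfrac16\min(1,\|x_t-x_{t-1}\|^2).$$

Let $v_t(x)=\|x-x_t\|^2\kappa(x,x_t)/\sqrt{50d}$, which has norm $1$ by (1). Define

$$u_t=w_t^2\,\psi_t^2\,v_t .$$

Each of the five factors has $\mathcal H_\kappa$ norm at most $1$, and so is bounded by $1$. Since the covariance of $F$ dominates $\kappa^5$, claim 1 follows. Claim 2 holds with $c_t=2w_t(x_t)^2\psi_t(x_t)^2/\sqrt{50d}$.

For even $t$, the vectors $\tilde w_t$ are orthonormal. The tensors $\tilde w_t\otimes w_t\otimes\psi_t\otimes\psi_t\otimes v_t$ are therefore orthogonal, with norms at most $1$. A single linear contraction maps them to the $u_t$, which proves claim 3. ∎

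### C.2 The smallest eigenvalue avoids zero

**Lemma 7.** *With probability at least $1-C/P$, we have $|Y_t|\ge c_tT^{-3}$ for all $t\le T+1$, and $|Y_t|\ge c_tN^{-2}$ for at least $T/4$ even indices $t\le T$.*

*Proof.* For a fixed path $X=(x_1,\dots,x_t)$, let $\xi_t$ be the Paley–Wiener integral of $u_t$ against $F$. These variables are centered and jointly Gaussian, with covariances $\langle u_s,u_t\rangle_{\mathcal H}$. We take versions that are jointly measurable in $(F,X)$. The conditional density of the path is

$$\pi(X\mid F)=\prod_{i=2}^t\frac{e^{-F(x_i)/\eta}\,\mathbf 1\{x_i\in S_{i-1}\}}{\int_{S_{i-1}}e^{-F/\eta}}.$$

The regions depend only on $X$. For $0\le s\le1$, adding $su_t$ to $F$ decreases each denominator, and it reduces the product of the numerators by at most a factor $e$. Thus

$$\pi(X\mid F+su_t)\ge e^{-1}\pi(X\mid F).$$

The same shift increases $Y_t$ by exactly $sc_t$.

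The Cameron–Martin formula states that, for nonnegative $\Phi$,

$$\mathbb E\,\Phi(F)=\mathbb E\big[\Phi(F+su_t)\,e^{-s\xi_t-s^2\|u_t\|_{\mathcal H}^2/2}\big].$$

Apply it for fixed $X$ to $\Phi=\pi(X\mid F)\mathbf 1\{|Y_t-sc_t|<\theta c_t\}$, and integrate over $X$. For $M\ge1$ and $0\le s\le1/M$, this gives

$$\Pr(|Y_t-sc_t|<\theta c_t)\ge e^{-5/2}\Pr(|Y_t|<\theta c_t,\ |\xi_t|\le M).$$

The integral of the left side over $s$ is at most $2\theta$. Hence

$$\Pr(|Y_t|<\theta c_t,\ |\xi_t|\le M)\le25\,\theta M.\tag{5}$$

Next we control $\xi_t$ along the random path. By Lemma 5, on $\mathcal E$ the conditional density of the full path is at most $e^{3NT}$ times the uniform density on $\mathcal B^T$. So if an event has probability at most $\beta$ for every fixed path, its intersection with $\mathcal E$ has probability at most $e^{3NT}\beta$ for the random path.

For a fixed path, Lemma 6 gives

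$$\Pr(|\xi_t|>T)\le2e^{-T^2/2},\qquad\mathbb E\exp\Big(\tfrac14\sum_{t\text{ even}}\xi_t^2\Big)\le2^{T/4}.$$

Therefore, except with probability $2/P$, the random path satisfies $\max_t|\xi_t|\le T$ and $\sum_{t\text{ even}}\xi_t^2\le20NT$. In particular, at most $20T/N$ even indices have $|\xi_t|>N$.

The first claim now follows from (5) with $(M,\theta)=(T,T^{-3})$ and a union bound. For the second, take $(M,\theta)=(N,N^{-2})$. By Markov's inequality, except with probability $C/N$, the event in (5) occurs for at most $T/8$ even indices. At least $T/2-T/8-20T/N\ge T/4$ even indices remain. ∎

### C.3 Proof of Proposition 1

Assume $\mathcal E$, the conclusion of Lemma 7, and that $F(x_{t+1})\le F_t^*+\zeta$ for all $t\le T$. Together these have probability at least $1-C/P$.

Let $\Gamma(z)=F(z)-\min_{B(z,1/N)}F$. We first show that $x_t$ is a warm start whenever

$$|Y_t|\ge\lambda\quad\text{and}\quad\Gamma(x_t)\le(\lambda/N)^{15}\qquad\text{for some }\lambda\in[T^{-30},1].\tag{6}$$

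Put $h=(\lambda/N)^5$, so that $\Gamma(x_t)\le h^3$. By (3), a step of length $h$ against the gradient gives $\|\nabla F(x_t)\|\le h^2+Nh/2\le(\lambda/N)^4$. Averaging the two steps of length $h$ along a lowest eigenvector gives $Y_t\ge-2h-Nh^{1/3}>-\lambda$. Thus $Y_t\ge\lambda$.

Let $\tau$ be the first $t\le T$ with $x_{t+1}\in S_{t-1}\cup B(x_t,1/N)$, or $\infty$ if there is none. By Lemma 6, $c_t\ge N^{-4}$ for all $t\le\min(\tau,T)$. If $\tau$ is finite, it follows that $|Y_\tau|\ge N^{-4}T^{-3}\ge2T^{-4}$.

**Case 1: $\tau=\infty$.** For $2\le t\le T$, we have $\Gamma(x_t)\le F_{t-1}^*-F_t^*+\zeta$. These bounds sum to at most $3N$. One of the $T/4$ even indices in Lemma 7 therefore has $\Gamma(x_t)\le12N/T\le N^{-105}$. It satisfies (6) with $\lambda=N^{-6}$.

**Case 2: $x_{\tau+1}\in S_{\tau-1}$.** Then $\tau\ge2$ and

$$F(x_\tau)\le F_{\tau-1}^*+\zeta\le F(x_{\tau+1})+\zeta\le F_\tau^*+2\zeta .$$

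So $\Gamma(x_\tau)\le2\zeta$, and $x_\tau$ satisfies (6) with $\lambda=T^{-30}$.

**Case 3: $x_{\tau+1}\in B(x_\tau,1/N)\setminus S_{\tau-1}$.** Here $B(x_{\tau+1},1/N)\subset S_\tau$, so $\Gamma(x_{\tau+1})\le\zeta$. If $\|x_{\tau+1}-x_\tau\|\le T^{-13}$, then (3) gives $|Y_{\tau+1}|\ge2T^{-4}-NT^{-13/3}\ge T^{-4}$. Otherwise $c_{\tau+1}\ge N^{-2}T^{-26}$, and Lemma 7 gives $|Y_{\tau+1}|\ge T^{-30}$. In both cases $x_{\tau+1}$ satisfies (6) with $\lambda=T^{-30}$. ∎

## D Building the Models

This appendix proves Proposition 2. Given $f$ and the data, we couple the next real and ideal anchors maximally for as long as the two sequences agree. It suffices to show that, outside an event of probability $CJ/P$, each pair of transitions up to the first disagreement has total variation distance at most $3/T^2$. A uniform model error of $\eta/T^2$ contributes at most $2/T^2$ to this distance.

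### D.1 RBF Kernel

The region $S_t$ is defined by a modest bound on a posterior variance. We show that this forces a much more accurate approximation of the kernel on $S_t$, still of polynomial rank. The factorization in the proof is the one behind Beurling's theorem for complete Pick kernels [10].

**Lemma 8.** *There is an integer $M\le T^C$ with the following property. For $i\le t\le T$ and any $m$ points of $S_t\cap B(x_i,R)$, the eigenvalues of their RBF Gram matrix beyond the largest $M$ sum to at most $m\eta^4$.*

*Proof.* Translate so that $x_i=0$. On the open ball of radius $2R$, consider the kernel

$$\Pi(x,y)=\big(1-\langle x,y\rangle/(4R^2)\big)^{-1}.$$

Let $\Pi_0$ be the kernel of the subspace of $\mathcal H_\Pi$ that vanishes at those anchors $x_1,\dots,x_t$ which lie in this ball. Then $V=\Pi-\Pi_0$ is positive semidefinite, of rank at most $T$.

*Step 1: $\Pi_0(x,x)\le12/N$ for $x\in S_t\cap B(0,R)$.* Let $g$ be a unit vector of the subspace. Its Taylor tensor of order $l$ at $0$ has Frobenius norm at most $(2R)^{-l}$. Hence $g(x+y)=\sum_j\langle A_j,y^{\otimes j}\rangle$ for $\|y\|<R$, where

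$$\|A_j\|_{\rm F}\le\sum_{l\ge j}\binom lj(2R)^{-l}R^{l-j}=2R^{-j}.$$

Define $w(x+y)=e^{-\|y\|^2/10}\sum_{j\le p}\langle A_j,y^{\otimes j}\rangle$ for all $y$. By (1),

$$\|w\|_\kappa^2\le4\sum_j(5p/R^2)^j\le5 .$$

Let $x+y$ be an anchor. If $\|y\|\le R/2$, then $g(x+y)=0$, so $|w(x+y)|\le2\sum_{j>p}2^{-j}=2^{1-p}$. If $\|y\|=\beta R/2$ with $\beta>1$, then $|w(x+y)|\le4(\beta e^{-\beta^2})^p\le4e^{-p}$. Thus $\eta^{-1}\sum_{j\le t}w(x_j)^2\le1$.

By (4) and Lemma 5, $g(x)^2=w(x)^2\le6s_t^2(x)\le12/N$. Take the supremum over $g$.

*Step 2: factorization.* Since $(1-\langle x,y\rangle/(4R^2))\Pi=1$ is positive semidefinite, the map $(g_j)_{j\le d}\mapsto\sum_jx^{(j)}g_j/(2R)$ is a contraction from $\mathcal H_\Pi^d$ to $\mathcal H_\Pi$. It preserves vanishing at the anchors, so it is also a contraction on the subspace. This says that

$$\Theta=\big(1-\langle x,y\rangle/(4R^2)\big)\Pi_0=1-\big(1-\langle x,y\rangle/(4R^2)\big)V$$

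is positive semidefinite. Its rank is at most $D=1+(d+1)T$. Iterating $\Pi=V+\Theta\Pi$, with pointwise products, gives

$$\Pi=V(1+\Theta+\dots+\Theta^{q-1})+\Theta^q\Pi .$$

Both terms are positive semidefinite. The first has rank at most $D^q$. By Step 1, the second has diagonal at most $2(12/N)^q$ on $S_t\cap B(0,R)$.

*Step 3: comparison.* Comparing power series gives $e^{\langle x,y\rangle}\preceq e^{4R^2}\Pi$. Hence

$$k(x,y)\preceq e^{4R^2}e^{-\|x\|^2/2}\,\Pi(x,y)\,e^{-\|y\|^2/2}.$$

Since $e^{4R^2}\le N^C$, an absolute constant $q$ makes $2e^{4R^2}(12/N)^q\le\eta^4$. The Gram matrix is then dominated by a matrix of rank at most $M=D^q$ plus a positive semidefinite matrix of trace at most $m\eta^4$. Weyl's inequalities complete the proof. ∎

*Proof of Proposition 2 for the RBF kernel.* We use the determinant argument of [14]. Let $W=\eta^{-4}$. In each set $S_t\cap B(x_i,R)$, choose $WM$ points greedily by largest posterior variance, starting from the prior and using nominal noise variance $1/W$. Let $\mathsf G$ be their Gram matrix, and let $v$ be the largest variance remaining on the set.

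Every selected point had variance at least $v$ when it was chosen. The largest $M$ eigenvalues of $\mathsf G$ sum to at most $WM$, and the others sum to at most $M$ by Lemma 8. Therefore

$$(1+Wv)^{WM}\le\det(I+W\mathsf G)\le(1+W^2)^Me^{WM}\le e^{2WM},$$

and $v\le7\eta^4$.

Query each selected point $\lceil1+\sigma^2W\rceil$ times, and let $\hat F_t$ be the posterior mean. The total cost over all $t$ is $(1+\sigma^2)T^C$.

Given the data, $F-\hat F_t$ is a centered GP. Its variance on $S_t$ is at most $7\eta^4$, and its mean square increments are at most $\|x-y\|^2$. Dudley's bound gives $\mathbb E\sup_{S_t}|F-\hat F_t|\le N\eta^2$. By Markov's inequality, all $T$ model errors are at most $\eta/T^2$, except with probability $NT^3\eta$. ∎

### D.2 Matérn Kernel

For this kernel we learn $f$ only near its approximate minimizers. These form an essentially low-dimensional set if the Hessian has no large cluster of eigenvalues.

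We return to the original units. Put $y_t=\ell_*x_t$, $\rho=\ell_*R$ and $\gamma=P^3\ell_*$. For the ideal chain, let $\mathsf M(\Lambda,m)$ be the following event:

> For every $t\le T$ with $\|\nabla f(y_t)\|\le\gamma$, no closed interval of length $2\Lambda$ contains more than $m$ eigenvalues of $\nabla^2f(y_t)$.

**Lemma 9.** *Let $Q\ge P$, $\Lambda\le1$ and $m\ge1$. Suppose that $\Lambda'=\Lambda Q^{-12}\ge P^{-36J}$, and put $m'=\lceil2\sqrt{23m+2\log_QT}\rceil$. The probability that $\mathcal E$ and $\mathsf M(\Lambda,m)$ hold but $\mathsf M(\Lambda',m')$ fails is at most $2/P$.*

*Proof.* Set

$$h=\Lambda^2Q^{-4},\qquad\ell=\Lambda^2Q^{-18},\qquad r=\Lambda^2Q^{-26},\qquad a=\Lambda Q^{-10}.$$

The parameter choices give $\gamma\le\Lambda'^3\le\Lambda r/Q$ and $\rho\le h/4$.

Since $a\ell^2=\ell^{5/2}/Q$, Lemma 2 lets us write $f=\bar f+g$ with independent summands. Here $g=a\ell^2g_0(\cdot/\ell)$, and $g_0$ is a unit RBF process. Apply Lemma 3 to $g_0$. Except with probability $1/P$, we have $\|\nabla g\|\le\Lambda r/Q$ and $\|\nabla^2g\|\le\Lambda/Q$ on $\mathcal B$.

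For each $y$, choose a maximal $r$-separated subset $\mathcal Z(y)$ of

$$\{x\in B(y,h):\ \|\nabla\bar f(x)\|\le2\Lambda r/Q\},$$

measurably in $(\bar f,y)$. Replace it by the empty set if it has more than $Q^{23m}$ points.

*Step 1: a failure is visible at a net point.* Assume $\mathcal E$, $\mathsf M(\Lambda,m)$ and the bounds on $g$. Suppose that $y_t$ violates $\mathsf M(\Lambda',m')$. Let $s\le t$ be the first index with $\|y_s-y_t\|\le h$, and let $H=\nabla^2f(y_t)$.

On $B(y_s,h)$ we have $\|\nabla^2\bar f-H\|\le3\Lambda/Q$. So the difference $v$ of two distinct points of the separated set satisfies

$$\|Hv\|\le(3\Lambda\|v\|+4\Lambda r)/Q\le7\Lambda\|v\|/Q .$$

The projection of $v$ onto the eigenvectors with eigenvalues in $[-\Lambda,\Lambda]$ therefore has length at least $r/2$. These eigenvectors span at most $m$ dimensions. By volume comparison, the separated set has at most $(1+4h/r)^m\le Q^{23m}$ points, so it was not discarded.

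Since $\|\nabla\bar f(y_t)\|\le2\Lambda r/Q$, some $z\in\mathcal Z(y_s)$ lies within $r$ of $y_t$. It has two properties.

- (a) By the minimality of $s$, its distance from $\bigcup_{i<s}B(y_i,\rho)$ is at least $h/2$.
- (b) Since $P\sqrt r\le\Lambda'$, the matrix $\nabla^2f(z)$ has at least $m'$ eigenvalues in an interval of length $4\Lambda'=4aQ^{-2}$.

*Step 2: such a point is unlikely.* Condition on $\bar f$ only. Fix $s$, a path $X$ up to time $s$, and $z\in\mathcal Z(y_s)$ satisfying (a). Separating the quadratic term in the orthogonal expansion (1) gives

$$g(x)=g^\perp(x)+\tfrac a2(x-z)^\top G(x-z)\,k_\ell(x,z),$$

where $G$ is a GOE matrix independent of $g^\perp$. The last term contributes $aG$ to $\nabla^2f(z)$. As $m'\ge10$, Lemma 4 shows that, given $g^\perp$, property (b) has probability at most

$$d^{m'}(8edQ^{-2})^{\binom{m'}2}\le Q^{-m'^2/2}.$$

The path density $\pi(X\mid F)$ depends on $f$ only through its values on the balls in (a). On these balls, the quadratic term has absolute value at most $\|G\|e^{-P}$. Since $2Te^{-P}/(a_*\eta)\le1/d$, removing this term changes $\pi$ by a factor between $e^{-\|G\|/d}$ and $e^{\|G\|/d}$. Now $\mathbb Ee^{2\|G\|/d}\le C$ and $\mathbb Ee^{-\|G\|/d}\ge c$. The Cauchy–Schwarz inequality in $G$ therefore yields

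$$\mathbb E\big[\pi(X\mid F)\mathbf 1_{\rm(b)}\,\big|\,\bar f\big]\le CQ^{-m'^2/4}\,\mathbb E\big[\pi(X\mid F)\,\big|\,\bar f\big].$$

Sum over $z$, integrate over $X$, and sum over $s$. The total is at most $CTQ^{23m-m'^2/4}\le C/T$. ∎

**Lemma 10.** *With probability at least $1-CJ/P$, both $\mathcal E$ and $\mathsf M(P^{-36J},2000)$ hold.*

*Proof.* The event $\mathsf M(1,d)$ always holds. Starting from $m_0=d$, apply Lemma 9 for $j=1,\dots,J$ with $Q_j=P^{\lceil J2^{j-J}\rceil}$. The exponents sum to at most $3J$, so the interval parameter stays at least $P^{-36J}$.

We have $\log_{Q_j}T\le39600\cdot2^{J-j}$. The recursion

$$m_j=\Big\lceil2\sqrt{23m_{j-1}+2\log_{Q_j}T}\Big\rceil$$

then gives $m_j\le1000\cdot2^{2^{J-j}}$ by induction. Thus $m_J\le2000$. ∎

From now on, let $\Lambda=P^{-36J}$. Note that $P\sqrt\rho\le\Lambda/P^2$. Call a point $x$ of a ball $B$ *$\Delta$-optimal* if $f(x)\le\min_Bf+\Delta$.

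**Lemma 11.** *On the event of Lemma 10, let $B=B(y_t,\rho)$ with $t\le T$, and let $r^2\ge16\Delta/\Lambda>0$. Every $r$-separated set of $\Delta$-optimal points of $B$ has at most $(1+3\rho/r)^{2000}$ elements.*

*Proof.* Take two points of the set, with difference $v$ and midpoint $z$. Then $\rho^2-\|z-y_t\|^2\ge\|v\|^2/4$.

Suppose first that $\|\nabla f(y_t)\|>\gamma\ge P^2\rho$. We can move from $z$ a distance $\|v\|^2/(8\rho)$ against this gradient without leaving $B$. This lowers $f$ by at least $(P^2-P)\|v\|^2/8$. But $f(z)\le\min_Bf+\Delta+P\|v\|^2/8$. Hence $\|v\|^2\le\Delta$, a contradiction. In this case the set has at most one point.

Otherwise, let $H=\nabla^2f(y_t)$ have lowest eigenvalue $\lambda_1$ and corresponding unit eigenvector $u$. On $B$ we have $\|\nabla^2f-H\|\le\Lambda/4$. Taylor's theorem at $z$ gives

$$\min_Bf+\Delta\ge f(z)+\tfrac18\big(v^\top Hv-\Lambda\|v\|^2/4\big).$$

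The chord through $z$ in direction $u$ is divided by $z$ into lengths whose product is $\rho^2-\|z-y_t\|^2$. So there is a two-valued random variable $s$ with mean $0$ and variance $\|v\|^2/4$ such that $z+su\in B$. Consequently,

$$\min_Bf\le\mathbb Ef(z+su)\le f(z)+\tfrac18(\lambda_1+\Lambda/4)\|v\|^2 .$$

Together these give

$$v^\top(H-\lambda_1I)v\le8\Delta+\Lambda\|v\|^2/2\le\Lambda\|v\|^2 .$$

The projection of $v$ onto the eigenvectors with eigenvalues in $[\lambda_1,\lambda_1+2\Lambda]$ thus has length at least $r/\sqrt2$. These eigenvectors span at most $2000$ dimensions, and volume comparison finishes the proof. ∎

*Proof of Proposition 2 for the Matérn kernel.* On each ball $B=B(y_t,\rho)$ we use successive elimination, as in metric bandit algorithms [9]. Put $r_j=2^{-j}\rho$ and $\epsilon_j=Pr_j^{5/2}$. We stop at the first $j$ with $\epsilon_j\le a_*\eta/T^2$. All radii used are at least $T^{-202}$.

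Start with $U_0=B$, which is covered by one ball of radius $r_0$. Given a cover of $U_j$ by balls of radius $r_j$, estimate the quadratic Taylor polynomial at each center with the estimator of Appendix A. The Taylor remainder is at most $\epsilon_j/2$, so we obtain $\hat f_j$ with $|\hat f_j-f|\le\epsilon_j$ on $U_j$. Set

$$U_{j+1}=\Big\{x\in U_j:\ \hat f_j(x)\le\inf_{U_j}\hat f_j+2\epsilon_j+a_*\zeta\Big\}.$$

By induction, this set contains every $a_*\zeta$-optimal point of $B$, and all its points are $(4\epsilon_j+a_*\zeta)$-optimal.

We have $r_{j+1}^2\ge16(4\epsilon_j+a_*\zeta)/\Lambda$. By Lemma 11, a maximal $r_{j+1}$-separated subset of $U_{j+1}$ has at most $T^C$ points, and it provides the next cover. We abort if this size bound fails. The total cost is $(1+\sigma^2)T^C$, and on $\mathcal E$ all estimates are accurate except with probability $T^Ce^{-T}$.

If $\ell_*x$ lies in the last set $U_j$ of one of the first $t$ balls, let $\hat F_t(x)=\hat f_j(\ell_*x)/a_*$, using the earliest such ball. Elsewhere let $\hat F_t=+\infty$.

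While the chains agree and the event of Lemma 10 holds, $\hat F_t$ is finite on $S_t\cap\{F\le F_t^*+\zeta\}$. It is within $\eta/T^2$ of $F$ wherever it is finite. By Lemma 5, the two transitions differ in total variation by at most $2/T^2+e^{-N}\le3/T^2$. ∎

## E Convergence Proofs

Steps 1 and 2 use $(1+\sigma^2)T^C$ queries. Under the thresholds of Theorems 2 and 3, this is at most $n/2$. By Propositions 1 and 2, with probability at least $1-CJ/P\ge1-\delta/2$, the event $\mathcal E$ holds, the estimates in step 2 are accurate, and some anchor is a warm start. Call this event $\mathcal W$. A warm start passes the test, so on $\mathcal W$ an anchor $z_0$ is selected.

Let $e_j=\nabla\mu_{\mathcal D}(\ell_*z_{j-1})-\nabla f(\ell_*z_{j-1})$ be the gradient error in the $j$-th iteration of step 3. Set $e_j=0$ if that step is not reached.

**Lemma 12.** *On $\mathcal W$, if $\sum_j\|e_j\|\le T^{-122}$, then $\nabla^2f(\hat x)\succ0$ and*

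$$\|\nabla f(\hat x)\|\le4^{-K}+\frac54\sum_{j=1}^K4^{j-K}\|e_j\| .$$

*Proof.* Put $g_j=\nabla F(z_j)$ and $\tilde e_j=(\ell_*/a_*)e_j$, and note that $1\le\ell_*/a_*\le N$. The test gives $\|g_0\|\le3(\lambda/N)^4$, and the hypothesis gives $\sum_j\|\tilde e_j\|\le(\lambda/N)^4$.

By (3), on $U=B(z_0,(\lambda/(16N))^3)$ we have $\|\nabla^2F-\hat H\|\le\lambda/8$. In particular, $\nabla^2F\succ0$ on $U$. If $z_{j-1},z_j\in U$, let $\bar H$ be the average Hessian on the segment between them. Then

$$g_j=g_{j-1}-\bar H\hat H^{-1}(g_{j-1}+\tilde e_j),\qquad\|I-\bar H\hat H^{-1}\|\le\tfrac14,$$

and so

$$\|g_j\|\le\tfrac14\|g_{j-1}\|+\tfrac54\|\tilde e_j\|.\tag{7}$$

Suppose that $z_0,\dots,z_{j-1}\in U$. Summing (7) over the earlier steps gives

$$\|z_j-z_0\|\le\frac2\lambda\sum_{i=1}^j\big(\|g_{i-1}\|+\|\tilde e_i\|\big)\le\frac{C\lambda^3}{N^4},$$

so $z_j\in U$. By induction all iterates lie in $U$. Iterating (7) and multiplying by $a_*/\ell_*$ proves the bound. ∎

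**Proof of Theorem 2.** Without noise, central differences with a small step make $\alpha_{\rm trace}$ arbitrarily small using $2d$ queries. Choose each batch so that $\alpha_{\rm trace}\le(4^{-K}T^{-123}/K)^2$. By Markov's inequality, $\sum_j\|e_j\|\le4^{-K}T^{-122}$, except with probability $1/T\le\delta/2$. Lemma 12 then gives $\|\nabla f(\hat x)\|\le2\cdot4^{-K}$. The claim follows from $K\ge n/(4d)-1$. ∎

**Proof of Theorem 3.** The threshold ensures that $b_j\ge n_1$. Choose each batch so that $\alpha_{\rm trace}\le C\mathcal R(b_j)$. The translated design of Lemma 1 achieves this, because earlier data can only reduce the covariance. Any minimizer of $\alpha_{\rm trace}$ achieves it too.

The choice of $K$ gives $n/8\le b_K\le n$ and $\sqrt n/16\le2^K\le\sqrt n$. Hence $\mathcal R(b_j)\le C2^{K-j}\mathcal R(n)$.

Given the data after the $j$-th batch, $e_j$ is a centered Gaussian vector whose covariance has trace at most $C\mathcal R(b_j)$. So $\|e_j\|$ has sub-Gaussian norm at most $C\sqrt{2^{K-j}\mathcal R(n)}$. The triangle inequality for this norm requires no independence. It shows that, with probability at least $1-\delta/2$,

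$$\sum_j4^{j-K}\|e_j\|\le C\sqrt{\mathcal R(n)\log(1/\delta)},\qquad\sum_j\|e_j\|\le Cn^{1/4}\sqrt{\mathcal R(n)\log(1/\delta)} .$$

For either kernel, the second bound is at most $C(1+\sigma)\,d\,n^{-1/20}\sqrt{\log(1/\delta)}$. Under the stated threshold this is less than $T^{-122}$. On $\mathcal W$, Lemma 12 now gives $\nabla^2f(\hat x)\succ0$ and

$$\|\nabla f(\hat x)\|^2\le Cn^{-2}+C\log(1/\delta)\,\mathcal R(n)\le C\log(1/\delta)\,\mathcal R(n).\qquad∎$$
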